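# Task-Optimal Exploration under State Costs Is Limited by Shannon Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagenmaker, Simchowitz and Jamieson characterized task-optimal exploration of a linear dynamical system under a bound on input power. The risk decays as $1/T$, with a constant given by an experiment design problem built from the Hessian of the task. They proposed extending this theory to budgets that charge the state. We show that when inputs are free the extension fails, and we determine what replaces it. For every analytic task, the local minimax risk is at least $\exp(-2T\,\mathrm{Cap}/\kappa-o(T))$. Here $\mathrm{Cap}$ is the capacity of a Gaussian channel defined by the budget, and $\kappa$ is a rational invariant of the task that its Hessian does not determine. When every state is charged and directly actuated, we obtain a complete classification at almost every instance: the risk is either $\Theta(1/T)$, or it decays with exactly this exponent. We also compute the exact exponent for locating a non-minimum-phase zero of a single-input plant under an output power budget.

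## 1 Introduction

An agent that experiments on a physical system may be limited by the effort it can spend, or by the disturbance it is allowed to cause. Wagenmaker, Simchowitz and Jamieson [1] study the first limit. For a stable linear system with bounded input power, they show that the optimal risk after $T$ steps is, up to constant and logarithmic factors,

$$\frac1T\min_{\boldsymbol\Gamma}\ \mathrm{tr}\big(\mathcal H\,\boldsymbol\Gamma^{-1}\big).\tag{1.1}$$

Here $\mathcal H$ is the Hessian of the task, and $\boldsymbol\Gamma$ ranges over the expected covariances that the budget allows. Their algorithm, TOPLE, reaches this rate with $O(\log T)$ open-loop epochs. In their remarks on state costs, they propose treating the second limit by the same program with a different linear constraint, and leave this open.

Charging the state creates a new possibility. A large input is harmless if its effect cancels, and the better the agent knows the system, the larger the input it can cancel. This leads us to ask:

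> *Q1. If only the state is charged, how fast can an agent learn what its task requires?*
>
> *Q2. Which property of the task sets this speed?*
>
> *Q3. Can the speed be reached by redesigning the experiment only occasionally?*

For Q1, learning can be exponentially fast, and its limit is a channel capacity. For Q2, the relevant property is the volume of the largest ellipsoid of models on which the optimal decision is nearly constant. The answer to Q3 is negative.

### 1.1 Main Contributions

1. We prove a task-dependent lower bound for every quadratic budget that charges the state. It holds at every instance and for every adaptive policy.
2. For fully charged and directly actuated states with free inputs, we show that almost every instance either has risk $\Theta(1/T)$ or attains the exponent of this bound.
3. We find the exact exponent, and the threshold for feasibility, for estimating a non-minimum-phase zero under an output power budget.
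4. We show that tasks with the same Hessian can have exponents that differ by a factor $d_u/2$. We also show that policies with $o(T)$ open-loop epochs cannot learn exponentially fast.

Our results are asymptotic in $T$. They concern the extension proposed in [1] and contradict none of the theorems proved there.

### 1.2 Pure Exploration under a State Cost

The system is

$$x_{t+1}=\theta z_t+w_t,\qquad z_t=(x_t,u_t)\in\mathbb R^d,\qquad x_0=0,$$

where $\theta=[A\ \ B]$ is unknown, $d=d_x+d_u$, and the $w_t\sim\mathcal N(0,I)$ are independent. The learner chooses $u_t$ from the past and an internal random seed. Given $Q,R\succeq0$, it pays

$$\mathrm{Cost}=\sum_{t=0}^{T-1}\big(x_{t+1}^\top Qx_{t+1}+u_t^\top Ru_t\big).$$

This is the budget proposed in [1], with the last observed state also charged. Let $\mathcal B_r$ be the Frobenius ball of radius $r$ about an instance $\theta_\star$. A policy is *feasible* if $\mathbb E_\theta\,\mathrm{Cost}\le T\gamma^2$ for all $\theta\in\mathcal B_r$. We assume $\gamma^2>\mathrm{tr}\,Q>0$ and set

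$$\mathrm{Cap}=\tfrac12\log\big(\gamma^2/\mathrm{tr}\,Q\big).$$

This is the capacity of a scalar Gaussian channel with signal-to-noise ratio $\gamma^2/\mathrm{tr}\,Q-1$.

A *task* is a nonconstant, vector-valued, real analytic map $f$ on a connected neighborhood of $\mathcal B_r$. It sends a model to its optimal decision. The local minimax risk is

$$\mathfrak M_T(r)=\inf_{\text{feasible policy},\ \hat a}\ \sup_{\theta\in\mathcal B_r}\mathbb E_\theta\|\hat a-f(\theta)\|^2 .$$

The smooth losses of [1] are locally within constant factors of this squared loss.

We say that the *exponent* at $\theta_\star$ is $\mathsf E$ if both the lower and upper limits of $-\frac1T\log\mathfrak M_T(r)$, as $T\to\infty$, tend to $\mathsf E$ as $r\to0$. The learner thus starts with a model of fixed, small error.

### 1.3 Examples and Applications

**Example 1.1 (Actuator Calibration).** Let $d_x=1$ and $B=(b_0,\dots,b_p)$ with $b_0>0$. The relative gains $g_i=b_i/b_0$, for $1\le i\le p$, determine which input combinations cancel. One may want a single gain $g_1$, the overall gain $\|g\|$, or the whole vector $g$.

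**Example 1.2 (Non-Minimum-Phase Zero).** Take one input, the output $y=e_1^\top x$, and

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\-2\end{pmatrix}.$$

Then $y_{t+1}=u_t-2u_{t-1}+\text{noise}$. The task is to locate the zero near $2$ while keeping the output power below $\gamma^2$.

### 1.4 Related Works

**Experiment Design and Control.** The recent theory of active identification bounds the input energy [1–5]. Output power constraints [6] and designs for estimating zeros [7] are classical. That literature optimizes the asymptotic covariance at scale $1/T$.

**Identification and Feedback Communication.** The closest work is that of Pedram and Tanaka [8]. For scalar systems, they bound the D-optimal learning rate under a quadratic cost by the capacity of a Gaussian channel, and give conditions for equality. The idea of a capacity bound is theirs, and our Lemma 5.2 is a multivariate, pathwise version of it. What we add is the conversion of information into minimax risk for an arbitrary task, a matching algorithm, and the exact answer for zeros.

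Our algorithm builds on the scheme of Schalkwijk and Kailath [9], whose link to unstable dynamics was developed by Elia [10]. The policy in Appendix A is a variant of the self-tuning regulator [11]. The use of Gaussian posteriors to analyze adaptive controllers is classical [12].

**Newton Polyhedra.** When $d_x=1$ and $f$ is scalar, $1/\kappa$ is the linear height used in Fourier restriction theory [13]. Breaking ties among weightings by their Euclidean norm is an idea of Kempf [14].

### 1.5 Organization

Section 2 states the results and Section 3 draws consequences. Section 4 develops the geometry of a task, Section 5 proves the lower bounds, and Section 6 analyzes the algorithm. The appendices contain the remaining proofs.

## 2 Summary of Results

### 2.1 A Capacity Lower Bound

A *weighting* is a pair $(V,\omega)$, where $V=[v_1\cdots v_d]$ is orthogonal and $\omega\in[0,1]^d$. We write $\varepsilon^\omega=\mathrm{diag}(\varepsilon^{\omega_1},\dots,\varepsilon^{\omega_d})$.

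**Definition 2.1 (Task Dimension).** Expand $Z\mapsto f(\theta+ZV^\top)-f(\theta)$ as a power series in the entries of $Z\in\mathbb R^{d_x\times d}$. Give weight $\omega_i$ to each entry in column $i$. The weighting is *admissible at $\theta$* if every monomial that occurs has total weight at least $1$. The *task dimension* is

$$\kappa(\theta)=\min\Big\{\sum\nolimits_i\omega_i:\ (V,\omega)\text{ is admissible at }\theta\Big\}.$$

A minimizer is *optimal* if it has the smallest $\|\omega\|_2$ among minimizers.

Admissibility says that knowing each $\theta v_i$ to accuracy $\varepsilon^{\omega_i}$ determines the decision to accuracy $O(\varepsilon)$.

**Theorem 2.1 (Capacity Lower Bound).** For every budget, task, instance $\theta_\star$ and radius $r>0$,

$$\mathfrak M_T(r)\ \ge\ \exp\Big(-\frac{2\,\mathrm{Cap}}{\kappa(\theta_\star)}\,T-o(T)\Big).$$

*Proof Sketch.* Under a Gaussian prior, the log-determinant of the posterior precision grows by the logarithm of the predictive variance of the next state. The budget limits this variance. An accurate decision requires a posterior ellipsoid on which $f$ is nearly constant, and $\kappa$ limits the volume of such an ellipsoid. Section 5 gives the proof.

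### 2.2 Optimality of the Capacity Bound

**Definition 2.2.** An instance $\theta_\star$ is *regular* if there are a vector $\omega$ and an analytic map $V(\cdot)$ such that $(V(\theta),\omega)$ is optimal at every $\theta$ near $\theta_\star$. A task is a *null task* if, near $\theta_\star$, it depends only on $\ker B$.

For any task, all instances outside a closed set of measure zero are regular (Lemma 4.1).

**Theorem 2.2 (Exact Exponent).** Let $Q\succ0$ and $R=0$, and let $B_\star$ have full row rank.

**(a)** If $f$ is not a null task, then $\mathfrak M_T(r)=\Theta(1/T)$ for all small $r$.

**(b)** If $f$ is a null task and $\theta_\star$ is regular, then

$$\mathsf E=\frac{2\,\mathrm{Cap}}{\kappa(\theta_\star)}.$$

Case (b) requires $d_u>d_x$. In that case the program (1.1) has value zero. The rows of $\nabla f(\theta_\star)$ lie in $\{0\}\times\ker B_\star$, and inputs in this space cost nothing at $\theta_\star$. The program misses the cost of not knowing the space exactly.

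*Proof Sketch.* The algorithm runs a Schalkwijk–Kailath recursion along each $v_i$ for a fraction $\omega_i/\kappa$ of the time. The difficulty is that the directions $v_i$ depend on the unknown model, while the required accuracies differ by exponential factors. We show that optimal weightings at nearby models are compatible at every scale (Lemma 4.3).

### 2.3 Non-Minimum-Phase Zeros

Now let $d_u=1$, $B=b$, $R=0$ and $Q=qq^\top$, where $\|q\|=1$ and $q^\top b_\star\ne0$. Put

$$\bar b=b/q^\top b,\qquad M=(I-\bar bq^\top)A.$$

The nonzero eigenvalues of $M$ are invariant zeros of the plant with output $y=q^\top x$. Assume that $A_\star$ is stable, that $M_\star$ has a simple real eigenvalue $\zeta_\star$ with $|\zeta_\star|>1$, and that its other eigenvalues lie in the open unit disk.

Let $\ell$ be the left eigenvector for $\zeta$, scaled so that $\ell^\top\bar b=1$. This scaling is possible because $\ell^\top b=0$ would make $\zeta$ an eigenvalue of $A$. Define

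$$J=1+(\zeta_\star^2-1)\|\ell_\star\|^2,$$

which is the output variance of the best stabilizing controller.

**Theorem 2.3.** Consider the task $f(\theta)=\zeta(\theta)$. If $\gamma^2<\min\{J,\zeta_\star^2\}$, then for every $r$ no policy is feasible once $T$ is large. Above this threshold,

$$\mathsf E=\begin{cases}\dfrac{\gamma^2-J}{\zeta_\star^2-J}\,\log\zeta_\star^2,& J<\gamma^2\le\zeta_\star^2,\\[3mm] \log\zeta_\star^2,&\gamma^2>\zeta_\star^2.\end{cases}$$

In Example 1.2 we have $J=7/4$. The exponent rises linearly from $0$ to $\log4$ as $\gamma^2$ goes from $7/4$ to $4$, where it meets $2\,\mathrm{Cap}$. By contrast, the finite-horizon program (1.1) has value $O(4^{-T})$ for every $\gamma^2>1$, including budgets that no learner can meet (Remark A.1).

## 3 Interpreting the Results

The statements of this section are proved in Appendix B.

### 3.1 The Task Hessian Does Not Determine the Rate

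**Proposition 3.1.** In Example 1.1, every instance with $g\ne0$ is regular for the tasks $g_1$, $\|g\|$ and $g$. Their task dimensions are $1$, $(p+1)/2$ and $p$, respectively.

At $g=e_1$, the first two tasks have the same gradient and hence the same Hessian $\mathcal H$. By Theorem 2.2, their exponents differ by the factor $(p+1)/2=d_u/2$. Each direction in which the level set of $\|g\|$ curves must be learned to half as many digits as the decision.

### 3.2 Cheap Inputs

Exponential rates require exponentially large inputs. A small input penalty imposes a floor on the risk, but does not change the speed at which the floor is reached.

**Corollary 3.2.** In the setting of Theorem 2.2(b), replace $R=0$ by $R=e^{-\varrho T}I$ with $\varrho>0$. Then $\mathsf E=\min\{\varrho,\ 2\,\mathrm{Cap}/\kappa(\theta_\star)\}$.

With $R=\epsilon I$, the risk therefore cannot fall to order $\epsilon$ in fewer than $(\kappa/(2\,\mathrm{Cap})-o(1))\log(1/\epsilon)$ steps. Any extension of [1] to positive definite budgets must allow this burn-in.

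### 3.3 Suboptimality of Low-Switching Algorithms

A policy has *$n$ open-loop epochs* if time is split into $n$ deterministic intervals, and the inputs in each interval depend only on earlier data and the seed. The sequential open-loop policies of [1], including TOPLE, have this form.

**Proposition 3.3.** Let $Q\succ0$. For every task, feasible policies with $o(T)$ open-loop epochs have maximum risk at least $e^{-o(T)}$ on $\mathcal B_r$.

## 4 The Geometry of a Task

**Lemma 4.1.** Optimal weightings exist, their weights are rational, and $\kappa>0$. The instances that are not regular form a closed set of measure zero.

*Proof.* Each Taylor coefficient is continuous in $V$, and having weight below $1$ is an open condition on $\omega$. The admissible weightings therefore form a compact set. This set contains $\omega=(1,\dots,1)$. It excludes $\omega=0$ because $f$ is nonconstant.

Fix $V$. By Dickson's lemma, the vectors of column degrees of the occurring monomials have finitely many minimal elements. So the admissible $\omega$ form a rational polytope. An optimal $\omega$ is the point of least norm on a face of such a polytope, and is thus rational.

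Admissibility is equivalent to the statement

$$\exists\,c,C>0:\qquad\|f(\theta+Z\varepsilon^\omega V^\top)-f(\theta)\|\le C\varepsilon\quad\text{for all }\|Z\|\le c,\ 0<\varepsilon\le1.\tag{4.1}$$

One direction follows from absolute convergence of the series. For the other, divide by the lowest power of $\varepsilon$ that occurs and let $\varepsilon\to0$.

Restrict $\theta$ to a compact box. By (4.1), the set of optimal triples $(\theta,V,\omega)$ is definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with exponentiation and restricted analytic functions. In this structure, every definable family of nonempty sets has a definable selection. Moreover, every definable map is analytic outside finitely many cells of lower dimension [15, 16]. We obtain an optimal selection $(V(\theta),\omega(\theta))$ that is analytic on an open set of full measure. There $\omega(\theta)$ is continuous and rational, hence locally constant. Finally, regularity is an open condition by definition. ∎

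### 4.1 Flat Ellipsoids

Consider a sequence of triples $(m,S,\varepsilon)$ with $m\to\theta$, $0\prec S\preceq I$ and $\varepsilon\to0$. Call it *flat* if each Taylor coefficient at $0$ of

$$Z\mapsto f(m+ZS^{1/2})-f(m)$$

is $O(\varepsilon)$. We may replace $S^{1/2}$ by any square matrix $H$ with $H^\top H=S$, because rotating $Z$ acts boundedly on the coefficients of each degree.

**Lemma 4.2.** For a flat sequence, write $S=V\varepsilon^{2\omega}V^\top$ with $V$ orthogonal and $\omega\in[0,\infty)^d$. Every limit point of $(V,\min\{\omega,1\})$ is admissible at $\theta$. In particular, $\det S\le\varepsilon^{2\kappa(\theta)-o(1)}$.

*Proof.* Pass to a subsequence with limit $(\bar V,\bar\omega)$. Take a nonconstant monomial with column degrees $\alpha$ and $\langle\alpha,\bar\omega\rangle<1$. All weights that it involves have limits below $1$, so $\langle\alpha,\omega\rangle\to\langle\alpha,\bar\omega\rangle$. By flatness, its coefficient in $f(m+ZV^\top)$ is $O(\varepsilon^{1-\langle\alpha,\omega\rangle})$, which tends to $0$. By continuity, its coefficient in $f(\theta+Z\bar V^\top)$ is zero.

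Thus $(\bar V,\bar\omega)$ is admissible. It follows that $\liminf\sum_i\omega_i\ge\kappa(\theta)$, which is the determinant bound. ∎

### 4.2 Compatibility of Optimal Weightings

At a regular instance, define $H(\theta,\varepsilon)=\varepsilon^\omega V(\theta)^\top$. Write $\omega_i=n_i/N$ with integers $n_i$ and $N$.

**Lemma 4.3.** Let $\theta_\star$ be regular. There are $c,C>0$ with the following property. If $\|\theta-\theta_\star\|\le c$, $\|Z\|\le c$, $0<\varepsilon\le1$ and $\theta'=\theta+ZH(\theta,\varepsilon)$, then:

1. $\|f(\theta')-f(\theta)\|\le C\varepsilon$.
2. $\|H(\theta,\varepsilon)H(\theta',\varepsilon)^{-1}-I\|\le C\|Z\|$.
3. If $f$ is a null task and $B_\star$ has full row rank, then $v_i(\theta)\in\{0\}\times\ker B$ whenever $\omega_i>0$.

*Proof of 1.* The map $f$ has a bounded holomorphic extension near $\theta_\star$. Its Taylor coefficients therefore satisfy Cauchy bounds uniformly in $\theta$. Replacing $Z$ by $Z\varepsilon^\omega$ multiplies each occurring monomial by at most $\varepsilon$. This proves the claim, and after decreasing $c$ it holds for all complex $Z$ with $\|Z\|\le2c$.

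*Proof of 2.* Put $\varepsilon=s^N$, $H=H(\theta,\varepsilon)$, $H'=H(\theta',\varepsilon)$ and $G=H(H')^{-1}$. Then

$$G_{ij}=s^{\,n_i-n_j}\langle v_i(\theta),v_j(\theta')\rangle,$$

and the inner product is analytic in $(\theta,Z,s)$. It suffices to show that, for each fixed $(\theta,Z)$, no entry has a pole at $s=0$. By Taylor's formula, $G$ then extends smoothly to $s\in[0,1]$, jointly in all variables. The claim follows because $G=I$ at $Z=0$.

Suppose there is a pole, so that $\|G\|\ge c'/s$ as $s\to0$. Let $\theta_0$ be the limit of $\theta'$. For small $c$, the weights $\omega$ are optimal at $\theta_0$. Set $S=H^\top H$ and $S'=(H')^\top H'$. Both $(\theta',S,\varepsilon)$ and $(\theta',S',\varepsilon)$ are flat, by Cauchy's estimates and part 1 applied at $\theta$ and $\theta'$ respectively.

Choose an invertible $W$ and a positive diagonal $D$ with $S=W^\top W$ and $S'=W^\top D^2W$. The geometric mean of $S$ and $S'$ is $\tilde S=W^\top DW$. The norm of each coefficient of $Y\mapsto f(\theta'+YD^{1/2}W)$ is the geometric mean of the corresponding norms for $W$ and $DW$. Also $\tilde S\preceq(S+S')/2\preceq I$. Hence $(\theta',\tilde S,\varepsilon)$ is flat, and $\det\tilde S=\varepsilon^{2\kappa}$.

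The semiparallelogram law for positive definite matrices [17, Chapter 6] states that

$$\|\log\tilde S\|_F^2\le\tfrac12\|\log S\|_F^2+\tfrac12\|\log S'\|_F^2-\tfrac14\|\log D^2\|_F^2.$$

The matrices $D^{-2}$ and $G^\top G$ have the same eigenvalues. Therefore

$$\|\log D^2\|_F\ge2\log\|G\|\ge(2/N-o(1))\log(1/\varepsilon).$$

The weights $\tilde\omega$ of $\tilde S$ consequently satisfy

$$\sum_i\tilde\omega_i=\kappa,\qquad\|\tilde\omega\|^2\le\|\omega\|^2-\frac1{4N^2}+o(1).$$

Lemma 4.2 gives an admissible weighting at $\theta_0$ with sum at most $\kappa$ and norm less than $\|\omega\|$. This contradicts optimality.

*Proof of 3.* Let $\Pi$ be the orthogonal projector onto $(\{0\}\times\ker B)^\perp$. For a small matrix $Y=[Y_A\ \ Y_B]$, the input block of $\theta+Y\Pi$ is $(I+Y_BB^+)B$, where $B^+$ is the pseudoinverse. Left multiplication by an invertible matrix preserves kernels. Hence

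$$f(\theta+ZH+Y\Pi)=f\big(\theta+(I+Y_BB^+)^{-1}ZH\big)=f(\theta)+O(\varepsilon).$$

By analytic continuation, this also holds for small complex $Y$ and $Z$.

Let $\bar S=(H^\top H+\Pi)/2$. Any matrix $X\bar S^{1/2}$ can be written as $ZH+Y\Pi$ with $\|Y\|,\|Z\|\le\|X\|$. So $(\theta,\bar S,\varepsilon)$ is flat by Cauchy's estimates. On the other hand, $\det(I+P)\ge\mathrm{tr}\,P$ for $P\succeq0$, which gives

$$\det\bar S\ge2^{-d}\,\varepsilon^{2\kappa}\sum_i\varepsilon^{-2\omega_i}\|\Pi v_i\|^2.$$

Lemma 4.2 now forces $\Pi v_i=0$ whenever $\omega_i>0$. ∎

## 5 Lower Bounds

Fix $\eta>0$. Draw the entries of $\theta$ independently from Gaussians with means given by $\theta_\star$ and variance $e^{-\eta T}$. Let $\mathcal F_t$ be generated by the seed and $x_1,\dots,x_t$, and put

$$\Sigma_t=e^{\eta T}I+\sum_{s<t}z_sz_s^\top .$$

For any policy, the log-likelihood is quadratic in $\theta$. So given $\mathcal F_t$, the parameter is distributed as $m_t+Z\Sigma_t^{-1/2}$, where $Z$ is a standard Gaussian matrix. It follows that

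$$x_{t+1}\mid\mathcal F_t\sim\mathcal N(m_tz_t,\ e^{\iota_t}I),\qquad e^{\iota_t}=1+z_t^\top\Sigma_t^{-1}z_t=\frac{\det\Sigma_{t+1}}{\det\Sigma_t}.\tag{5.1}$$

**Lemma 5.1.** Let $E>0$. Suppose that, along a sequence of horizons, the learner's risk is at most $e^{-ET}$ on $\mathcal B_r$. Then, with probability $1-o(1)$,

$$\log\det\Sigma_T\ge(\kappa(\theta_\star)E-o(1))\,T.$$

*Proof.* Let $\varepsilon=Te^{-ET/2}$. By Markov's inequality, the data satisfy the following with probability $1-o(1)$:

$$\|m_T-\theta_\star\|\le1/T,\qquad\mathbb P\big(\theta\in\mathcal B_r,\ \|\hat a-f(\theta)\|\le\varepsilon\ \big|\ \mathcal F_T\big)\ge3/4.\tag{5.2}$$

Choose any such data for each $T$. We claim that $(m_T,\Sigma_T^{-1},\varepsilon)$ is flat.

Fix an integer $k\ge E/\eta$. Since $\|\Sigma_T^{-1/2}\|\le e^{-\eta T/2}$, the Taylor coefficients of $f(m_T+Z\Sigma_T^{-1/2})$ of degree above $k$ are $O(\varepsilon)$. For the same reason, its Taylor polynomial $P$ of degree $k$ has error $O(\varepsilon)$ on a fixed ball of Gaussian measure $3/4$. By (5.2), $P(Z)-\hat a=O(\varepsilon)$ on a set of Gaussian measure at least $1/2$.

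Polynomials of degree at most $k$ that are bounded by $1$ on a set of Gaussian measure $1/2$ have uniformly bounded coefficients. Otherwise a normalized subsequence would converge to a nonzero polynomial that vanishes with positive probability. So all nonconstant coefficients of $P$ are $O(\varepsilon)$, which proves the claim.

Lemma 4.2 now gives the bound. It is uniform over the data in (5.2), because their choice was arbitrary. ∎

**Lemma 5.2.** Fix $\beta\ge1$, and let $\tau\le T$ be an $(\mathcal F_t)$-stopping time. With probability at least $1-1/T$,

$$\sum_{t=\tau}^{T-1}x_{t+1}^\top Qx_{t+1}\ \ge\ \beta\,\mathrm{tr}\,Q\,\Big[(1-o(1))\log\frac{\det\Sigma_T}{\det\Sigma_\tau}+(T-\tau)(1-\log\beta)\Big]-o(T).$$

*Proof.* Let $\lambda=T^{-1/2}$ and $\psi(\iota)=\frac1{2\lambda}\log(1+2\lambda e^\iota\,\mathrm{tr}\,Q)$. By (5.1),

$$\mathbb E\big[e^{-\lambda x_{t+1}^\top Qx_{t+1}}\mid\mathcal F_t\big]\le\det(I+2\lambda e^{\iota_t}Q)^{-1/2}\le e^{-\lambda\psi(\iota_t)}.$$

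Apply Markov's inequality to the resulting supermartingale. With probability at least $1-1/T$, the cost from time $\tau$ is at least $\sum_{t=\tau}^{T-1}\psi(\iota_t)-\sqrt T\log T$.

The function $\psi$ is convex, so it lies above its tangent at $\log\beta$. Both its value and its slope there tend to $\beta\,\mathrm{tr}\,Q$. Summing the tangent bounds and using (5.1) proves the lemma. ∎

**Proof of Theorem 2.1.** Suppose $\mathfrak M_T(r)<e^{-ET}$ for some $E>0$ and infinitely many $T$. Apply both lemmas with $\tau=0$ and $\beta=\gamma^2/\mathrm{tr}\,Q$. Since $\log\det\Sigma_0=d\eta T$, with probability $1-o(1)$ we have $\theta\in\mathcal B_r$ and

$$\mathrm{Cost}\ge T\gamma^2\big(1+\kappa E-d\eta-2\,\mathrm{Cap}-o(1)\big).$$

Feasibility gives $\mathbb E[\mathrm{Cost}\cdot\mathbf 1\{\theta\in\mathcal B_r\}]\le T\gamma^2$. Hence $\kappa E\le2\,\mathrm{Cap}+d\eta$. Let $\eta\to0$. ∎

We also use Le Cam's two-point bound in the following form. Let $\theta_0$ be interior to $\mathcal B_r$, let $\nabla f(\theta_0)[\Delta]\ne0$, and let $I_T\to\infty$. Then

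$$\mathbb E_{\theta_0}\sum_{t<T}\|\Delta z_t\|^2\le I_T\ \text{ for all feasible policies}\quad\Longrightarrow\quad\mathfrak M_T(r)=\Omega(1/I_T).\tag{5.3}$$

Indeed, the laws under $\theta_0$ and $\theta_0+\Delta/\sqrt{I_T}$ have KL divergence at most $1/2$, while the optimal decisions differ by $\Omega(I_T^{-1/2})$.

**Proof of Theorem 2.2(a).** Near $\theta_\star$, the map $\theta\mapsto\ker B$ is a submersion. The tangent space to a fiber consists of the $\Delta$ that vanish on $\{0\}\times\ker B$. Since $f$ is not a null task, some interior point $\theta_0$ has such a $\Delta$ with $\nabla f(\theta_0)[\Delta]\ne0$.

For this $\Delta$ we have $\|\Delta z_t\|\le C(\|x_t\|+\|\theta_0z_t\|)$. Also $\mathbb E_{\theta_0}\|\theta_0z_t\|^2\le\mathbb E_{\theta_0}\|x_{t+1}\|^2$. Since $Q\succ0$, (5.3) applies with $I_T=O(T)$.

For the upper bound, play $-B_\star^+A_\star x_t$ plus white Gaussian noise of small variance. For small $r$ this is feasible, and $z_t$ is a uniformly stable Gaussian autoregression with positive definite stationary covariance. The empirical second moments of $(z_t,x_{t+1})$ have mean squared error $O(1/T)$. So does the least squares estimate projected onto $\mathcal B_r$, and hence so does its image under $f$. ∎

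## 6 Algorithm and Upper Bound

In this section and in Appendix A.2, constants do not depend on $r$, $T$ or $\theta\in\mathcal B_r$. Set

$$h=\sqrt{T/r},\qquad\delta=r^{1/3},\qquad\mathcal G=\Big\{\max_{t<T}\|w_t\|\le\delta h\Big\}.$$

**Lemma 6.1.** Suppose that the decision is bounded and that $\|u_t\|\le C(\|x_t\|+he^{CT})$ surely. Fix $E>0$. If $r$ is small enough, then for large $T$ the event $\mathcal G^c$ contributes at most $e^{-ET}$ to the risk and to the expected cost.

*Proof.* Gaussian tails give $\mathbb P(\mathcal G^c)\le CT\exp(-cT/r^{1/3})$. Iterating the dynamics gives $\mathbb E\,\mathrm{Cost}^2\le h^4e^{C'T}$. Apply the Cauchy–Schwarz inequality. ∎

Assume the hypotheses of Theorem 2.2(b), and fix $\rho>1$ with $\rho^2\,\mathrm{tr}\,Q<\gamma^2$. Fix a list of length $L=\sum_in_i=\kappa N$ that contains each index $i$ exactly $n_i$ times.

> **Algorithm 1 (Weighted Nulling).**
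>
> Start with $\hat\theta=\theta_\star$ and $\sigma_1=\dots=\sigma_d=1$. Repeat the following round until time $T$.
>
> 1. Set $V=V(\hat\theta)$ and keep it fixed during the round.
> 2. For each index $i$ in the list, take one time step:
>    - Form the probe $\phi=hv_i/\sigma_i$. By Lemma 4.3(3), it has the form $(0,\phi^u)$.
>    - Play $u_t=\phi^u-\hat B^+(\hat Ax_t+\hat\theta\phi)$.
>    - Update $\hat\theta\leftarrow\hat\theta+(1-\rho^{-2})\dfrac{\sigma_i}{h}\,x_{t+1}v_i^\top$, and then $\sigma_i\leftarrow\sigma_i/\rho$.
>
> Output $f(\hat\theta)$, using the estimate from the last complete round.

Fix a neighborhood of $\theta_\star$ on which Lemma 4.3 holds and $B^+$ is bounded. If $\hat\theta$ leaves it, the algorithm plays zero from then on and outputs $f(\theta_\star)$. Lemma 6.1 therefore applies.

**Proof of Theorem 2.2(b).**

*The error recursion.* Let $\Xi$ have columns $\xi_j=h(\theta-\hat\theta)v_j/\sigma_j$, so that

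$$\theta-\hat\theta=h^{-1}\,\Xi\,\mathrm{diag}(\sigma)V^\top.\tag{6.1}$$

In particular $\|\theta-\hat\theta\|\le\|\Xi\|/h$. Let $X_t$ be the largest of $\|x_{t-L}\|,\dots,\|x_t\|$, with $x_s=0$ for $s<0$.

At the start of a round, $\hat\theta v_i=0$ for every listed $i$. Only probes of index $i$ change this vector during the round. Hence $\|\hat\theta\phi\|=O(X_t)$ and $\|z_t-\phi\|=O(X_t)$. The input is chosen so that $\hat\theta z_t=0$. A probe of index $i$ therefore gives

$$x_{t+1}=\xi_i+w_t+O\big(\|\Xi\|X_t/h\big),\qquad\xi_i\leftarrow\rho\,\xi_i-(\rho-\rho^{-1})\,x_{t+1},$$

and leaves the other columns unchanged.

After $m$ rounds, $\mathrm{diag}(\sigma)=\varepsilon^\omega$ with $\varepsilon=\rho^{-mN}$. During round $m$, the estimate moves from $\hat\theta_{\rm old}$ to $\hat\theta_{\rm old}+YH(\hat\theta_{\rm old},\varepsilon)$, where $\|Y\|=O(X_t/h)$. By (6.1) and Lemma 4.3(2), refreshing $V$ changes $\Xi$ by $O(\|\Xi\|X_t/h)$, provided $X_t/h$ is small.

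Call column $i$ *active* if $\omega_i>0$. Up to additive disturbances of size $O(\|\Xi\|X_t/h)$, the state and the active columns follow the linear recursion

$$x_{t+1}=\xi_i+w_t,\qquad\xi_i\leftarrow\rho^{-1}\xi_i-(\rho-\rho^{-1})w_t.\tag{6.2}$$

Every active column contracts in every round. So (6.2) maps initial conditions, noise and disturbances to trajectories with bounded gain, in both $\ell_\infty$ and $\ell_2$.

*Boundedness.* We claim that, on $\mathcal G$ and for small $r$, the state and the active columns have norm at most $C_1\delta h$, and $\|\theta-\hat\theta\|\le C_2\delta$.

Suppose this holds up to some step. Inactive columns have $\sigma_j=1$, so $\|\Xi\|=O(\delta h)$. All disturbances so far are then $O(\delta^2h)$. If $C_0$ is the $\ell_\infty$ gain, the next state and active columns are bounded by

$$C_0\big(rh+\delta h+O(\delta^2h)\big)\le3C_0\delta h.$$

So we may take $C_1=3C_0$. Summing the geometrically decreasing updates gives

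$$\|\theta-\hat\theta\|\le r+\frac{dC_1\delta}{1-\rho^{-1}},$$

which determines $C_2$ and closes the induction. In particular, the algorithm does not abort on $\mathcal G$.

*Risk.* After the last complete round, refresh $V$. By (6.1), $\theta=\hat\theta+(\Xi/h)H(\hat\theta,\varepsilon)$ with $\varepsilon=\rho^{-N\lfloor T/L\rfloor}$. On $\mathcal G$, Lemma 4.3(1) gives

$$\|f(\hat\theta)-f(\theta)\|^2=O(\rho^{-2T/\kappa}).$$

*Cost.* Let $x^0$ solve (6.2) with the same noise and initial condition but no disturbances. The covariance of each active column increases from $0$ toward

$$\frac{(\rho-\rho^{-1})^2}{1-\rho^{-2}}\,I=(\rho^2-1)I.$$

Thus $\mathrm{Cov}(x_t^0)\preceq\rho^2I$. The means contribute $O(r^2h^2)=O(rT)$ to the total cost.

On $\mathcal G$ the disturbances are $O(\delta X_t)$, so $\|x-x^0\|_{\ell_2}\le C\delta\|x\|_{\ell_2}$. For small $r$ this is at most $2C\delta\|x^0\|_{\ell_2}$. With Lemma 6.1, we obtain

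$$\mathbb E_\theta\,\mathrm{Cost}\le T\big(\rho^2\,\mathrm{tr}\,Q+O(\delta)\big).$$

For small $r$ and large $T$, the algorithm is therefore feasible and has risk $O(\rho^{-2T/\kappa})$. Letting $\log\rho\uparrow\mathrm{Cap}$ matches Theorem 2.1. ∎

## 7 Conclusion

With free inputs, the $1/T$ rate, the sufficiency of the task Hessian, and the adequacy of occasional redesign can all fail. We have computed the exact limits that take their place for two classes of systems. Several questions remain.

- What is the exponent for a general output cost and a general task? The answer should combine the task dimension with the growth constraints seen in Theorem 2.3.
- Can derivatives of order three or more affect $\kappa$ at a regular instance? They do not in our examples.
- Can an optimal weighting be computed efficiently? Algorithm 1 takes one as given.

## Appendix A. Proof of Theorem 2.3

Let $v$ be the right eigenvector of $M$ for $\zeta$, scaled so that $\ell^\top v=1$. Since $q^\top M=0$, we have $q^\top v=0$. Define

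$$K=-\frac{A^\top q}{q^\top b},\qquad\mu_t=q^\top b\,(u_t-K^\top x_t),\qquad s_t=\ell^\top x_t,\qquad\chi_t=x_t-s_tv.$$

The quantities $\zeta,\ell,v,K$ are analytic in $\theta$. In these variables,

$$y_{t+1}=\mu_t+q^\top w_t,\qquad x_{t+1}=Mx_t+\bar b\mu_t+w_t,\qquad s_{t+1}=\zeta s_t+\mu_t+\ell^\top w_t.\tag{A.1}$$

The remainder $\chi_t$ follows a stable linear recursion driven by $(\mu_t,w_t)$, uniformly near $\theta_\star$. With $\bar z=(v,K^\top v)$, we have

$$z_t=s_t\bar z+O(\|\chi_t\|+|\mu_t|).$$

Scaling $A$ scales $\zeta$. Hence $\nabla\zeta\ne0$, and so $\kappa\ge1$.

### A.1 Lower Bound

Take feasible policies along a sequence of horizons, and use the prior of Section 5. Let

$$\tau=\min\{t:\|x_t\|\ge T^2\}\wedge T,\qquad n=T-\tau,\qquad\pi_t=\zeta s_t+\mu_t.$$

With probability $1-o(1)$, all of the following hold:

- $\|\theta-\theta_\star\|\le1/T$, $\ \mathrm{Cost}\le T^2$, and $\max_t\|w_t\|\le\log T$.
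- $\sum_{t<k}w_tw_t^\top=kI+o(T)$, uniformly in $k\le T$.
- For $g_t=\mu_tq$ and for $g_t=\pi_t\ell$, and for all $k\le T$,

$$\sum_{t<k}g_t^\top w_t\ge-\frac1{2\sqrt T}\sum_{t<k}\|g_t\|^2-\sqrt T\log T.\tag{A.2}$$

The last item is Ville's inequality for the Gaussian exponential martingale, applied conditionally on $\theta$. We work on this event, intersected with the events of Section 5 as they are used.

**Cost after $\tau$.** We have $|\mu_t|=O(T)$, and hence $\|\chi_t\|=O(T)$. For $t\le\tau$, it follows that $\|x_t\|=O(T^2)$. If $\tau<T$, then (A.1) gives $|s_t|\asymp T^2|\zeta|^{t-\tau}$ for $t\ge\tau$. Every $z_t$ lies within $O(T)$ of the line through $\bar z$. Therefore $\log\det\Sigma_\tau=d\eta T+o(T)$, and

$$n\log\zeta_\star^2-o(T)\ \le\ \log\det\Sigma_T\ \le\ n\log\zeta_\star^2+d\eta T+o(T).\tag{A.3}$$

Apply Lemma 5.2 with $\beta=\zeta_\star^2$. The cost after $\tau$ is at least $\zeta_\star^2(n-d\eta T)-o(T)$.

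**Cost before $\tau$.** Let $W=\sum_{t<\tau}\mu_t^2$. By (A.1) and (A.2), this cost is at least $(1-o(1))W+\tau-o(T)$. We show that $W\ge(J-1)\tau-o(T)$. We may assume $W\le JT$ and $\tau\ge3\sqrt T$, since otherwise there is nothing to prove.

Solving (A.1) backward gives

$$s_t=\zeta^{t-\tau}s_\tau-\sum_{j=t}^{\tau-1}\zeta^{t-j-1}(\mu_j+\ell^\top w_j).$$

By Young's inequality, $\sum_{t\le\tau-\sqrt T}s_t^2=O(T)$. So some $k\in[\tau-2\sqrt T,\ \tau-\sqrt T]$ has $s_k^2=O(\sqrt T)$. For this $k$ we also have $\sum_{t<k}\pi_t^2=O(T)$.

Now use the identity

$$\mu_t^2-(\zeta^2-1)(s_t^2-\pi_t^2)=(\zeta\pi_t-s_t)^2\ge0.$$

Sum over $t<k$, using $s_0=0$ and $s_{t+1}=\pi_t+\ell^\top w_t$. With (A.2), this gives

$$W\ge(\zeta^2-1)\Big[\sum_{t<k}\big((\ell^\top w_t)^2+2\pi_t\ell^\top w_t\big)-s_k^2\Big]\ge(J-1)\tau-o(T).$$

**Combining the bounds.** With probability $1-o(1)$,

$$\mathrm{Cost}\ge J(T-n)+\zeta_\star^2n-O(\eta T)-o(T).$$

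If the risk is at most $e^{-ET}$, then Lemma 5.1 and (A.3) also give $ET\le n\log\zeta_\star^2+d\eta T+o(T)$.

By feasibility, some outcome satisfying these bounds has cost at most $(1+o(1))T\gamma^2$. Take limit points of $n/T$, first as $T\to\infty$ and then as $\eta\to0$. We obtain $\alpha\in[0,1]$ with

$$(1-\alpha)J+\alpha\zeta_\star^2\le\gamma^2,\qquad E\le\alpha\log\zeta_\star^2.$$

The first inequality used no assumption on the risk, so it proves the infeasibility claim. Together, the two inequalities bound the exponent from above as stated.

### A.2 Upper Bound

Fix $\alpha\in(0,1)$ with $(1-\alpha)J+\alpha\zeta_\star^2<\gamma^2$, and let $t_1=\lceil(1-\alpha)T\rceil$. We use $h$, $\delta$ and $\mathcal G$ from Section 6.

**Phase 1.** For $t<t_1$, track the reference $\bar s_t=h\zeta_\star^{\,t-t_1}$ by playing

$$u_t=K_\star^\top x_t+\frac{\zeta_\star^{-1}-\zeta_\star}{q^\top b_\star}\big(\ell_\star^\top x_t-\bar s_t\big).$$

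The deviation $e_t=x_t-\bar s_tv_\star$ satisfies

$$e_{t+1}=F(\theta)e_t+w_t+O(r|\bar s_t|),$$

where the last term is deterministic and $e_0\to0$. The matrix $F(\theta)$ is affine in $\theta$, and

$$F(\theta_\star)=M_\star+(\zeta_\star^{-1}-\zeta_\star)\bar b_\star\ell_\star^\top .$$

This matrix has the eigenvalues of $M_\star$ with $\zeta_\star$ replaced by $1/\zeta_\star$, so it is stable. By (A.1), its stationary output variance is $J$.

Since $y_t=q^\top e_t$, the expected cost of this phase is at most $Jt_1+O(rT)$. Moreover, $\mathbb E\|e_{t_1}\|^2=O(rT+1)$, and $\|e_{t_1}\|=O(\delta h)$ on $\mathcal G$.

**Phase 2.** For $t\ge t_1$, play $u_t=\hat K_t^\top x_t$, where $\hat K_{t_1}=K_\star$ and

$$\hat K_{t+1}=\hat K_t-(1-\zeta_\star^{-2})\,\frac{y_{t+1}\,x_t}{q^\top b_\star\,\|x_t\|^2}.$$

If $\|\hat K_t-K_\star\|$ ever exceeds $1$, play zero from then on. Output $\langle x_T,x_{T-1}\rangle/\|x_{T-1}\|^2$, clipped to $[\zeta_\star-1,\zeta_\star+1]$. Lemma 6.1 applies to this policy.

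Let $Y_t=|\mu_t|+\|\chi_t\|+\|w_t\|$. By (A.1), $x_{t+1}=\zeta x_t+O(Y_t)$. Substituting this into $\mu_{t+1}=q^\top b\,(\hat K_{t+1}-K)^\top x_{t+1}$ gives

$$\mu_{t+1}=\zeta_\star^{-1}\mu_t-(\zeta_\star-\zeta_\star^{-1})\,q^\top w_t+O\big((r+\|\hat K_{t+1}-K\|)\,Y_t\big).\tag{A.4}$$

Without the last term, $(\mu_t,\chi_t)$ follows a stable linear recursion. At time $t_1$, each of $|\mu_{t_1}|$, $\|\chi_{t_1}\|$ and $|s_{t_1}-h|$ is $O(rh+\|e_{t_1}\|)$.

On $\mathcal G$ and for small $r$, we claim that

$$|\mu_t|+\|\chi_t\|\le C_1\delta h,\qquad|s_t|\ge\tfrac h2|\zeta|^{t-t_1},\qquad\|\hat K_{t+1}-K\|\le C_2\delta.$$

Suppose the first bound holds through time $t$. The second then follows from (A.1). The gain increment at time $j\le t$ is therefore $O(\delta|\zeta|^{-(j-t_1)})$, and summing gives the third. The disturbances in (A.4) are thus $O(\delta^2h)$. If $C_1$ is a large enough multiple of the $\ell_\infty$ gain, the first bound holds at time $t+1$. This proves the claim.

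On $\mathcal G$, the estimation error is consequently $O(Y_{T-1}/\|x_{T-1}\|)=O(|\zeta|^{-\alpha T})$.

For the cost, let $\mu^0$ solve (A.4) without its last term. Its noise-driven part has variance at most $\zeta_\star^2-1$, and its initial condition contributes $O(rT+1)$ to the expected cost. On $\mathcal G$, the $\ell_2$ gain gives

$$\|\mu-\mu^0\|_{\ell_2}\le C\delta\big(\|w\|_{\ell_2}+|\mu_{t_1}|+\|\chi_{t_1}\|\big).$$

With Lemma 6.1, the expected cost of Phase 2 is at most $\zeta_\star^2(T-t_1)+O(\delta T)$.

The policy is thus feasible for small $r$ and large $T$. Since $\zeta=\zeta_\star+O(r)$, it attains the exponent $\alpha\log\zeta_\star^2$ as $r\to0$. Taking the supremum over $\alpha$ completes the proof. ∎

**Remark A.1.** Perturbations with $\Delta\bar z=0$ leave $\zeta$ unchanged, so the rows of $\nabla\zeta$ are multiples of $\bar z$. At $\theta_\star$ itself, playing $K_\star^\top x_t$ plus a small dither meets any budget $\gamma^2>1$. Under this policy, the contribution of $w_0$ alone gives $\mathbb E\,z_{T-1}z_{T-1}^\top\succeq c\,\zeta_\star^{2T}\bar z\bar z^\top$. Hence (1.1) has value $O(\zeta_\star^{-2T})$.

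## Appendix B. Proofs for Section 3

**Proof of Proposition 3.1.** Here $d=p+2$. In any admissible weighting, the directions of weight below $1$ lie in $\ker\nabla f$. Also, $\nabla^2f$ vanishes on the span of the directions of weight below $1/2$.

For $g_1$ and for $g$, the level sets are open parts of linear subspaces of codimension $1$ and $p$. It is therefore optimal to give weight $1$ to the normal directions and weight $0$ to the rest.

For $\|g\|$, the space $\ker\nabla f$ is spanned by the $A$-direction, the radial direction of $B$, and the $p-1$ directions in $(b_1,\dots,b_p)$ orthogonal to $g$. The task is constant on the span of the first two. So the weights $(0,0,\frac12,\dots,\frac12,1)$ are admissible.

On $\ker\nabla f$, the form $\nabla^2f$ is positive semidefinite with a two-dimensional kernel. Any admissible weighting thus has at most two weights below $1/2$, and at least one equal to $1$. The displayed weights are therefore optimal, and their sum is $(p+1)/2$. In all three cases, the frames can be chosen analytically near each instance. ∎

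**Proof of Corollary 3.2.** Theorem 2.1 still applies, since its proof uses only the state cost. Feasibility also gives $\mathbb E\sum_t\|z_t\|^2=O(Te^{\varrho T})$. So (5.3) bounds the exponent by $\varrho$.

Conversely, run Algorithm 1 with $\log\rho<\min\{\mathrm{Cap},\ \kappa\varrho/2\}$. Since $n_i\le N$, its inputs on $\mathcal G$ are $O(h\rho^{T/\kappa})$. Their total cost tends to zero, and the analysis of Section 6 is otherwise unchanged. ∎

**Proof of Proposition 3.3.** Use the prior of Section 5. Let epoch $j$ start at time $t_j$. With sums taken over that epoch, set

$$U_j=\sum_t(0,u_t)(0,u_t)^\top,\qquad W_j=\sum_t\|Bu_t\|^2=\mathrm{tr}(\theta U_j\theta^\top).$$

The matrix $U_j$ is $\mathcal F_{t_j}$-measurable. Let $n=o(T)$ be the number of epochs, let $\lambda=n/T$, and put

$$Y_j=\tfrac12\log\det\big(I+2\lambda\Sigma_{t_j}^{-1}U_j\big)-\lambda W_j.$$

Integrating against the Gaussian posterior gives $\mathbb Ee^{Y_j}\le1$. Hence $\mathbb E\max\{Y_j,0\}\le1$.

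Since $Bu_t=x_{t+1}-Ax_t-w_t$ and $Q\succ0$, feasibility gives $\sum_jW_j=O_P(T)$. Therefore

$$\sum_j\log\det\big(I+2\Sigma_{t_j}^{-1}U_j\big)\le nd\log(T/n)+O_P(n)=o_P(T).$$

We also have

$$\Sigma_{t_{j+1}}\preceq\Big(1+2e^{-\eta T}\sum\nolimits_t\|x_t\|^2\Big)\big(\Sigma_{t_j}+2U_j\big).$$

The scalar factors contribute $o_P(1)$ in total to the log-determinant. Thus $\log\det\Sigma_T\le d\eta T+o_P(T)$.

By Lemma 5.1, a risk of at most $e^{-ET}$ along any sequence of horizons requires $\kappa E\le d\eta$. Since $\eta>0$ is arbitrary and $\kappa>0$, no $E>0$ is possible. ∎
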